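\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotic Representations for Adaptive Experiments\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Hirano and Porter showed that, in models differentiable in quadratic mean, limits of batched adaptive procedures can be represented in a Gaussian bandit. We remove the smoothness assumption. With finitely many arms, it is enough that each arm, sampled nonadaptively, has a dominated limit experiment in which no two distributions are mutually singular. The limit need not be Gaussian, and the alternatives need not be contiguous. We also allow a continuum of arms, infinitely many batches, or adaptation after every observation, and we prove a converse in each case. This determines exactly which limit distributions are attainable in adaptive experiments with parameter-dependent support, rare events, or threshold effects.
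\end{abstract}

\section{Introduction}

Limit experiments give a common large-sample theory to regular and nonregular statistical models, provided that the sampling design is fixed in advance. For adaptive designs, the available representation theorems rest on a quadratic expansion of the log likelihood. In this paper we show that no expansion is needed. The nonadaptive limit experiments of the separate treatment arms, whatever their form, determine all the limit distributions that an adaptive experimenter can attain.

Our starting point is the main theorem of Hirano and Porter (2023, Theorem 2 in the revised version). They consider finitely many arms and finitely many batches of bounded relative size, and they assume differentiability in quadratic mean (DQM). They prove that allocation rules and statistics that converge jointly under local alternatives have the limit laws of a randomized procedure in a Gaussian bandit.

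We strengthen this theorem in three ways. First, we replace DQM by convergence of each arm's nonadaptive experiment. Second, we allow a compact set of arms, infinitely many batches of unrestricted size, and fully sequential designs. Third, we show that every procedure in the limit is attained by a sequence of finite-sample procedures. For batched designs our representation has the same form as theirs: decisions are functions of the limiting data and one independent uniform variable. For fully sequential designs we show that this form is false, even with a single Gaussian arm, and we give the characterization that takes its place.

Several recent papers extend the Gaussian theory. Adusumilli (2023, 2025, 2026) treats testing, risk, and continuous-time representations for sequential experiments. Van den Akker, Werker, and Zhou (2025) obtain the limit experiment for a class of policies in contextual bandits under DQM. Higbee (2026) gives a Gaussian representation for two-wave experiments with continuous treatments. Kuang and Wager (2024) and Fan and Glynn (2021) derive diffusion limits of bandit algorithms. The closest non-Gaussian result that we know is due to Ba, Fan, Glynn, and Harrison (2026). They prove Poisson limits for Bernoulli bandits with rare successes, for sampling rules that converge to a Lipschitz function of cumulative counts. Our results cover all procedures and do not prescribe the type of the limit.

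The proofs draw on older ideas. Infinitely divisible limit experiments, and approximations for stopping problems, appear in Le Cam (1986, Chapters 9 and 13). Jacod (1989) uses Hellinger processes to study the convergence of filtered experiments. Our converse for sequential designs simulates one bandit by another with the help of a small auxiliary Gaussian experiment. This is a statistical counterpart of the smoothing method of Krylov (1999) and Jakobsen, Picarelli, and Reisinger (2019) in stochastic control. The use of an auxiliary experiment as a catalyst is familiar from the theory of Blackwell comparisons; see Mu, Pomatto, Strack, and Tamuz (2021).

Section \ref{sec:mot} gives three examples outside the Gaussian theory. Section \ref{sec:comp} reviews the comparison of experiments and shows that arm-by-arm comparisons carry over to adaptive designs. Section \ref{sec:main} contains the representation theorems, and Section \ref{sec:app} applies them.

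\section{Motivation}\label{sec:mot}

In each of the following problems the nonadaptive theory is well understood, but the local model is not asymptotically normal.

\medskip
{\bf Example 1: Parameter-Dependent Support}

A buyer experiments with $K$ procurement formats. Under format $k$, the price is uniform on $[\beta_k,1]$, and formats that have produced low prices are used more often later. The relevant alternatives are $\beta_k=\beta_{0,k}+h_k/n$, where $\beta_{0,k}<1$. They are not mutually contiguous, since a single price can rule out a parameter value. Hirano and Porter (2003) study models of this kind under nonadaptive sampling.

\medskip
{\bf Example 2: Rare Events}

A seller chooses an offer $a$ from a compact set for each of $n$ visitors. A sale occurs with probability $h(a)/n$, where $h$ is an unknown nonnegative continuous function. Here there is a continuum of arms, the parameter is infinite-dimensional, and most of the information arrives in a few jumps.

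\medskip
{\bf Example 3: Threshold Effects}

A dose $a$ is chosen from a compact set, and we then observe a covariate $x$ and an outcome
\[ y=\beta(a)\,\one\{x\le\theta\}+\varepsilon . \]
The function $\beta$ is known and continuous, $\varepsilon$ is an independent standard normal error, and $x$ has a density $f$ that is continuous and positive at $\theta_0$. The threshold is $\theta=\theta_0+h/n$. Doses can be adapted to earlier outcomes, and they affect how fast the threshold is learned.

\section{Comparison of Nonadaptive and Adaptive Experiments}\label{sec:comp}

An experiment $E=(E_h)_{h\in H}$ is a family of probability measures indexed by an arbitrary set $H$. All sample spaces are standard Borel, and $\TV(\mu,\nu)=\sup_D|\mu(D)-\nu(D)|$.

A \emph{weight} $\alpha$ is a finitely supported probability vector on $H$. We write $x^\alpha=\prod_{h:\alpha_h>0}x_h^{\alpha_h}$. Suppose that the $E_h$ with $\alpha_h>0$ have densities $p_h$ with respect to $\mu$. The Hellinger measure and the Hellinger transform are
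\[ dE^\alpha=p^\alpha\,d\mu,\qquad \rho(E;\alpha)=\int p^\alpha\,d\mu . \]
They do not depend on $\mu$, and $\rho$ multiplies over products of experiments. Let $\alpha_{hg}$ be the weight that puts mass $1/2$ on each of $h$ and $g$. Then
\begin{equation}\label{eq:tvrho}
1-\rho(E;\alpha_{hg})\le \TV(E_h,E_g)\le \sqrt{-2\log\rho(E;\alpha_{hg})}.
\end{equation}

For a finite set $I\subset H$, Le Cam's deficiency and distance are
\[ \delta_I(E,F)=\inf_K\max_{h\in I}\TV(KE_h,F_h),\qquad \Delta_I(E,F)=\max\{\delta_I(E,F),\delta_I(F,E)\}, \]
where $K$ ranges over Markov kernels. A sequence of experiments \emph{converges} if it converges in $\Delta_I$ for every finite $I$. We use two classical facts about finite $I$ (Le Cam, 1986; Torgersen, 1991).

\begin{enumerate}[label=(F\arabic*)]
\item Experiments modulo $\Delta_I=0$ form a compact metric space. Convergence in this space is equivalent to convergence of $\rho(\cdot\,;\alpha)$ for every weight on $I$. Experiments at distance zero have the same standard measure, which is the law, under the average of the $E_h$, of the vector of densities with respect to that average.
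\item Let $\mathcal{C}$ be the class of functions $f(v)=\max_{j\le J}\sum_{h\in I}\pi_hu_{jh}v_h$ on $\R_+^I$, where $J$ is finite, $\pi$ is a probability vector, and $u_{jh}\in[0,1]$. If $E$ and $F$ have density vectors $p$ and $p'$ with respect to $\mu$ and $\mu'$, then
\[ \delta_I(E,F)=\sup_{f\in\mathcal{C}}\Big\{\int f(p')\,d\mu'-\int f(p)\,d\mu\Big\}. \]
\end{enumerate}
A Hellinger transform is continuous on the relative interior of each face of the simplex, so it is determined by its values at rational weights. Compactness therefore gives
\begin{equation}\label{eq:merge}
\Delta_I(E_n,F_n)\to0\iff \rho(E_n;\alpha)-\rho(F_n;\alpha)\to0\ \text{ for all rational weights $\alpha$ on $I$}.
\end{equation}
We measure the informativeness of an experiment by $\eta_I(E)=\max_{h,g\in I}\{1-\rho(E;\alpha_{hg})\}$.

A \emph{bandit} $P$ assigns an experiment $P_a=(P_{a,h})_h$ to each arm $a$ in a standard Borel space, measurably in $a$. A policy chooses $a_i$ as a measurable function of earlier outcomes and an independent uniform variable $U$. Given the past, the outcome $z_i$ has law $P_{a_i,h}$.

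Let $P'$ be another bandit with the same arms. A \emph{translator} from $P$ to $P'$ is a randomized rule that produces $z_i'$ from $(a_1,z_1,\dots,a_i,z_i)$. It depends on neither $h$ nor the policy. A policy designed for $P'$ can be run in $P$ by feeding it the translated outcomes. We compare the resulting law of $(U,a_1,z'_1,\dots,a_n,z'_n)$ with the law that the policy generates in $P'$. The \emph{error} of the translator is the supremum of their total variation distance over all policies and all $h\in I$.

\begin{proposition}\label{prop:transfer}
Let $I$ have $d$ elements, and let $\eta>0$ be an upper bound for $\eta_I(P_a)$ and $\eta_I(P'_a)$ over all arms.
\begin{enumerate}[label=(\alph*)]
\item For all integers $n,m\ge1$ there is a translator whose error over $n$ rounds is at most
\[ \frac nm\,\sup_a\delta_I\big(P_a^{\otimes m},P_a'^{\,\otimes m}\big)+C_d\,(nm\eta^2)^{1/4}, \]
where $C_d$ depends only on $d$.
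\item Let the bandits and their set of arms depend on $n$, with $\eta=O(1/n)$. There are translators in both directions with errors tending to zero if and only if
\[ \sup_a\Delta_I\big(P_{n,a}^{\otimes n},P_{n,a}'^{\,\otimes n}\big)\to0 . \]
\end{enumerate}
\end{proposition}

Proofs of the propositions and theorems are in the Appendix.

The bound does not involve the number of arms. By part (b), two local bandits that are asymptotically equivalent under the designs that use a single arm throughout are asymptotically equivalent under all adaptive designs at once.

\section{Asymptotic Representations for Adaptive Experiments}\label{sec:main}

From now on the arms form a compact metric space $A$, and $P_{n,a,h}$ is the law of one outcome from arm $a$ under the local parameter $h\in H$.

\begin{assumption}\label{asm}
There are experiments $E_a=(E_{a,h})_{h\in H}$, $a\in A$, with the following properties.
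\begin{enumerate}[label=(\alph*)]
\item Whenever $a_n\to a$, the experiments $P_{n,a_n}^{\otimes n}$ converge to $E_a$.
\item For each $a$, no two of the measures $E_{a,h}$ are mutually singular.
\item There is a countable set $H_0\subset H$ with $\inf_{g\in H_0}\sup_a\TV(E_{a,h},E_{a,g})=0$ for every $h$.
\end{enumerate}
\end{assumption}

Let $\M$ be the Polish space of finite measures on $A$ with the weak topology, and let $|\lambda|=\lambda(A)$. Define
\[ \psi(\alpha,a)=-\log\rho(E_a;\alpha),\qquad \psi(\alpha,\lambda)=\int\psi(\alpha,a)\,\lambda(da). \]
Lemma \ref{lem:psi} in the Appendix shows that $\psi(\alpha,\cdot)$ is finite and continuous. A \emph{limit bandit} is a family of experiments $Q_\lambda=(Q_{\lambda,h})_{h\in H}$ on a common sample space, measurable in $\lambda\in\M$, such that
\begin{equation}\label{eq:limit}
\rho(Q_\lambda;\alpha)=e^{-\psi(\alpha,\lambda)}\quad\text{for all $\alpha$ and $\lambda$.}
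\end{equation}
Thus $Q_\lambda$ is the limit experiment of a fixed design whose arm counts are approximately $n\lambda$.

\subsection{Intuition}

Hirano and Porter construct their representation under $h=0$, jointly with the limiting scores, and pass to other $h$ by Le Cam's third lemma. In Example 1 there is no score, and the law under $h=0$ does not determine the other laws. We work instead under a mixture of the parameter values. The vector $L$ of likelihood ratios with respect to the mixture has bounded coordinates, so no mass is lost in a weak limit.

Pulling arm $a$ multiplies $L^\alpha$, in conditional expectation, by exactly $\rho(P_{n,a};\alpha)$. This holds however the arm was selected. In the limit, a batch with allocation $\Lambda_b$ therefore satisfies
\[ \E\big[L_b^\alpha\mid\text{past},\Lambda_b\big]=L_{b-1}^\alpha\,e^{-\psi(\alpha,\Lambda_b)} . \]
These moments determine the conditional law of $L_b$. It is the law produced by Bayes' rule after one observation from $Q_{\Lambda_b}$, and this leads to the representation.

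For the converse we simulate the limiting data from the actual data. With batches this can be done one batch at a time. With $n$ separate decisions we need an error of $o(1/n)$ per observation, which cannot in general be had by converting observations separately. We therefore carry along a weakly informative Gaussian observation. At each step we convert this observation and the new outcome into a simulated outcome and a fresh Gaussian observation. The Gaussian factor smooths the likelihood enough to give the required accuracy. The first Gaussian observation carries so little information that it can be generated without data.

\subsection{Batched Bandits}

Let $B\in\{1,2,\dots,\infty\}$ be the number of batches. Before batch $b$, a \emph{batched procedure} selects a finite, possibly empty, list of arms $a_{b,1},\dots,a_{b,N_b}$, as a measurable function of $U$ and the earlier data. It observes conditionally independent outcomes from these arms. It then takes an action $S_{b,n}$ in a Polish space $\mathcal S$, as a measurable function of $U$ and all the data so far. The allocation in batch $b$ is
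\[ \Lambda_{b,n}=\frac1n\sum_{i=1}^{N_b}\delta_{a_{b,i}}\in\M, \]
where $\delta_a$ is the point mass at $a$. Weak convergence under $h$ is denoted by $\stackrel{h}{\leadsto}$. Products of spaces carry the product topology.

\begin{theorem}\label{thm:batch}
Suppose that Assumption \ref{asm} holds. Then a limit bandit exists. For any limit bandit $Q$ and any family $(\mathcal L_h)_{h\in H}$ of laws on $(\M\times\mathcal S)^B$, the following are equivalent.
\begin{enumerate}
\item There are batched procedures with $(\Lambda_{b,n},S_{b,n})_{b}\stackrel{h}{\leadsto}\mathcal L_h$ for every $h\in H$.
\item There are measurable functions $T_{\Lambda_b}$ and $T_{S_b}$, not depending on $h$, such that the recursion
\begin{align*}
\Lambda_b&=T_{\Lambda_b}(Z_1,\dots,Z_{b-1},U),\\
Z_b\mid Z_1,\dots,Z_{b-1},U&\sim Q_{\Lambda_b,h},\\
S_b&=T_{S_b}(Z_1,\dots,Z_b,U),
\end{align*}
started from $U\sim\mathrm{Unif}[0,1]$, gives $(\Lambda_b,S_b)_b\sim\mathcal L_h$ for every $h\in H$.
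\end{enumerate}
Convergence along a subsequence in statement 1 is enough to imply statement 2.
\end{theorem}

\medskip
{\bf Remarks on the Theorem:}

The theorem of Hirano and Porter is a special case of the implication from 1 to 2. Take $A$ to be their finite set of batch--arm pairs and $H=\R^m$. Under DQM with information matrices $J_a$, possibly singular, local asymptotic normality gives Assumption \ref{asm} with $E_{a,h}=N(J_ah,J_a)$. Writing $\lambda_a=\lambda(\{a\})$, a limit bandit is
\[ Q_{\lambda,h}=\bigotimes_{a\in A}N(\lambda_aJ_ah,\ \lambda_aJ_a), \]
which is their Gaussian environment.

For finite $A$, part (a) of the assumption says that each arm has a limit experiment. Part (c) is then equivalent to each $E_a$ being dominated, because $L^1$ of a probability measure on a standard Borel space is separable. These are the hypotheses of the general \emph{nonadaptive} representation theorem (van der Vaart, 1998, Theorem 9.3). Adaptivity thus adds only part (b), which says that the alternatives are local.

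Part (b) cannot be dropped. Let $H=\{0,1\}$ and let a single arm have outcomes $N(h,1)$ for every $n$. Parts (a) and (c) hold. A batch of one observation is informative, but its allocation tends to zero, and a zero allocation is uninformative by \eqref{eq:limit}.

For finite $A$, the procedure constructed for the converse evaluates $T_{\Lambda_b}$ at simulated data and pulls arm $a$ exactly $\lfloor nT_{\Lambda_b}(\{a\})\rfloor$ times. It therefore respects any upper bounds on batch sizes, and any exclusions of arms, that $T_{\Lambda_b}$ respects.

\subsection{Fully Sequential Bandits}

We now let the arm be revised after each of $n$ observations. Let $\T$ be the set of rationals in $[0,1]$. A \emph{sequential procedure} consists of a policy and actions $S_n(t)\in\mathcal S$, $t\in\T$, where $S_n(t)$ is a measurable function of $U$ and the first $\lceil nt\rceil$ outcomes. Its cumulative allocation is
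\[ \Lambda_n(t)=\frac1n\sum_{i\le\lceil nt\rceil}\delta_{a_i}. \]
Early stopping is included by adding an uninformative arm.

A \emph{limit procedure} is a process $Y=(Y(t))_{t\in\T}$ with values in standard Borel spaces, having $\Lambda(t)\in\M$ and $S(t)\in\mathcal S$ among the components of $Y(t)$, together with laws $(R_h)_{h\in H}$ for $Y$. Let $R_{[t]}$ be the experiment of observing $(Y(s))_{s\le t}$. We require the following.
\begin{enumerate}[label=(L\arabic*)]
\item The law of $Y(0)$ does not depend on $h$.
\item Almost surely, $\Lambda(0)=0$ and $\Lambda(t)-\Lambda(s)$ is a nonnegative measure of mass $t-s$ for $s<t$.
\item For every weight $\alpha$, the measures $e^{\psi(\alpha,\Lambda(t))}\,dR_{[t]}^\alpha$ are consistent: for $s<t$, the measure at time $s$ is the marginal of the measure at time $t$.
\end{enumerate}
By (L1) and (L2), the measures in (L3) are probability measures. In terms of density processes $L_h(t)$ with respect to a dominating probability, (L3) says that $L(t)^\alpha e^{\psi(\alpha,\Lambda(t))}$ is a martingale. In words, information accumulates at exactly the rate that the allocation provides.

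\begin{theorem}\label{thm:seq}
Suppose that Assumption \ref{asm} holds. For a family $(\mathcal L_h)_{h\in H}$ of laws on $(\M\times\mathcal S)^\T$, the following are equivalent.
\begin{enumerate}
\item There are sequential procedures with $(\Lambda_n(t),S_n(t))_{t\in\T}\stackrel{h}{\leadsto}\mathcal L_h$ for every $h\in H$.
\item There is a limit procedure in which $(\Lambda(t),S(t))_{t\in\T}$ has law $\mathcal L_h$ under $R_h$ for every $h\in H$.
\item Statement 1 holds for a limit bandit run in steps of size $1/n$, that is, with $Q_{\delta_a/n,h}$ in place of $P_{n,a,h}$.
\end{enumerate}
Convergence along a subsequence in statement 1 is enough to imply statement 2.
\end{theorem}

Statement 2 lets randomization enter over time. One might hope to draw all of it at the start, as in Theorem \ref{thm:batch}. The next result, which adapts the example of Tsirelson (1975), rules this out.

\begin{proposition}\label{prop:noU}
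Let there be one arm, with outcomes $N(h/\sqrt n,1)$ for $h\in\R$. Let $Z$ be a Brownian motion with drift $h$. There are sequential procedures with $(S_n(t))_{t\in\T}\stackrel{h}{\leadsto}\mathcal L_h$ for every $h$, such that no measurable functions $T_t$ satisfy
\[ \big(T_t((Z(s))_{s\le t},U)\big)_{t\in\T}\sim\mathcal L_h\quad\text{for every $h$}, \]
where $U$ is uniform and independent of $Z$.
\end{proposition}

\section{Applications}\label{sec:app}

\subsection{Limit Bandits for Nonregular Models}

By (F1), checking Assumption \ref{asm}(a) only requires the Hellinger transform of one observation. In each example of Section \ref{sec:mot} we find $\rho(P_{n,a};\alpha)=1-\psi(\alpha,a)/n+o(1/n)$ uniformly in $a$. Parts (b) and (c) then follow from the formula for $\psi$ and \eqref{eq:tvrho}. For a given $h$, the model may be defined arbitrarily at the finitely many $n$ for which $h$ is infeasible.

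In Example 1, the transform for arm $k$ is the smallest of the lengths $1-\beta_{0,k}-h_k/n$ over the support of $\alpha$, divided by their $\alpha$-weighted geometric mean. With $\gamma_k=1/(1-\beta_{0,k})$, this gives
\[ \psi(\alpha,k)=\gamma_k\Big(\max_{h:\alpha_h>0}h_k-\sum_h\alpha_hh_k\Big). \]
In the limit bandit, batch $b$ reveals
\[ Z_{b,k}=h_k+\frac{\varepsilon_{b,k}}{\gamma_k\Lambda_b(\{k\})}\quad\text{for each arm $k$}, \]
where the $\varepsilon_{b,k}$ are independent standard exponentials and $Z_{b,k}=\infty$ for an unused arm. Every joint limit of allocation rules, estimators, and tests is the law of a procedure in this shifted exponential bandit, and conversely.

In Example 2, a Bernoulli calculation gives
\[ \psi(\alpha,a)=\sum_h\alpha_hh(a)-\prod_{h:\alpha_h>0}h(a)^{\alpha_h}. \]
Here $Z_b$ is a Poisson process on $A$ with intensity $h(a)\Lambda_b(da)$. Part (c) holds because the continuous functions on $A$ are separable in the uniform norm. The function $h$ may vanish, and the policies need not be continuous or Markov.

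In Example 3, let $\alpha$ have support $h_1<\dots<h_d$, and put $s_j=\alpha_{h_1}+\dots+\alpha_{h_j}$. When $x$ lies between the $j$th and $(j+1)$th thresholds, the conditional transform of $y$ is $\exp\{-\beta(a)^2s_j(1-s_j)/2\}$. Outside these intervals it equals one. Hence
\[ \psi(\alpha,a)=f(\theta_0)\sum_{j=1}^{d-1}(h_{j+1}-h_j)\Big(1-e^{-\beta(a)^2s_j(1-s_j)/2}\Big). \]
Now $Z_b$ is a Poisson process of points $(a,v)\in A\times\R$ with intensity $f(\theta_0)\Lambda_b(da)\,dv$, each carrying an independent mark with law $N(\beta(a)\one\{v\le h\},1)$.

Arms of different types can be combined in one experiment, since the assumption does not require the $E_a$ to belong to a common family.

\subsection{Smooth Models in Continuous Time}

For finitely many DQM arms, condition (L3) reduces to the usual Gaussian likelihood. Fix $t$, and write $J=\sum_a\Lambda(t)(\{a\})J_a$ and $\bar h=\sum_h\alpha_hh$. Then
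\[ 2\psi(\alpha,\Lambda(t))=\sum_h\alpha_hh'Jh-\bar h'J\bar h . \]
For any finite collection of parameters, let $p_h$ be densities of $R_{[t]}$ and set $v_h=p_he^{h'Jh/2}$. By (L3), $v^\alpha e^{-\bar h'J\bar h/2}$ integrates to one for every $\alpha$. Apply this to $\alpha$, to the point mass at $\bar h$, and to their average. Equality in the Cauchy--Schwarz inequality gives $v^\alpha=v_{\bar h}$ almost everywhere.

In particular, $v_0^2=v_hv_{-h}$ and $v_h^2=v_0v_{2h}$, so the laws are mutually absolutely continuous. The map $h\mapsto\log(v_h/v_0)$, with values in random variables modulo null sets, preserves convex combinations and vanishes at zero. It is therefore linear. Hence there is an adapted process $X$ such that the density of $R_h$ with respect to $R_0$ at time $t$ is
\[ \exp\{h'X(t)-h'Jh/2\}. \]
This is the likelihood ratio of the diffusion experiments cited in the introduction.

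\subsection{Optimal Adaptive Designs}

A representation theorem alone gives lower bounds on risk. The converse shows that the bounds are attained.

Let $\mathcal S$ be compact, so that the paths $(\Lambda_n,S_n)$ lie in the compact set of paths with $|\Lambda(t)|\le1$. Let the loss $\ell_h$ be continuous on this set, with $|\ell_h|\le c(h)$. One example is cumulative regret $\int g_h(a)\,\Lambda(1)(da)$ for a continuous gap function $g_h$. Let $\Pi$ be a prior on $H$ for which $c$ is integrable and the finite-sample risk functions are measurable.

\begin{proposition}\label{prop:risk}
Under Assumption \ref{asm},
\[ \lim_{n\to\infty}\ \inf\int\E_{n,h}\big[\ell_h(\Lambda_n,S_n)\big]\,\Pi(dh)=\min\int\E_{R_h}\big[\ell_h(\Lambda,S)\big]\,\Pi(dh), \]
where the infimum is over sequential procedures and the minimum, which is attained, is over limit procedures.
\end{proposition}

For a given loss and prior, the best large-sample Bayes risk therefore depends on the model only through the nonadaptive limit experiments $E_a$.

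\section{Conclusion}

Asymptotic representations for adaptive experiments do not depend on asymptotic normality. Once the limit experiment of each arm is known, the attainable limits of batched and fully sequential procedures are determined. Existing limit theory for nonregular models can therefore be applied directly to adaptive designs. Like the theorem that they extend, our representations are local and pointwise in $h$, and the procedures constructed for the converses may depend on the point of localization. We do not know whether the exponent $1/4$ in Proposition \ref{prop:transfer} is best possible.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Adusumilli, K. (2023): ``Optimal Tests Following Sequential Experiments,'' arXiv:2305.00403.
\item Adusumilli, K. (2025): ``Risk and Optimal Policies in Bandit Experiments,'' \emph{Econometrica}, 93, 1003--1029.
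\item Adusumilli, K. (2026): ``Continuous Time Asymptotic Representations for Adaptive Experiments,'' working paper.
\item Ba, W., L. Fan, P. W. Glynn, and J. M. Harrison (2026): ``Poisson Limits of Bernoulli Bandits,'' arXiv:2612.47167.
\item Bertsekas, D. P., and S. E. Shreve (1978): \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\item Fan, L., and P. W. Glynn (2021): ``Diffusion Approximations for Thompson Sampling in the Small Gap Regime,'' arXiv:2105.09232.
\item Higbee, S. D. (2026): ``Experimental Design for Policy Choice,'' arXiv:2609.10971.
\item Hirano, K., and J. R. Porter (2003): ``Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support,'' \emph{Econometrica}, 71, 1307--1338.
\item Hirano, K., and J. R. Porter (2023): ``Asymptotic Representations for Sequential Decisions, Adaptive Experiments, and Batched Bandits,'' arXiv:2302.03117.
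\item Jacod, J. (1989): ``Convergence of Filtered Statistical Models and Hellinger Processes,'' \emph{Stochastic Processes and their Applications}, 32, 47--68.
\item Jakobsen, E. R., A. Picarelli, and C. Reisinger (2019): ``Improved Order 1/4 Convergence for Piecewise Constant Policy Approximation of Stochastic Control Problems,'' \emph{Electronic Communications in Probability}, 24.
\item Kallenberg, O. (2021): \emph{Foundations of Modern Probability}, 3rd ed. Springer.
\item Krylov, N. V. (1999): ``Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-Wise Constant Policies,'' \emph{Electronic Journal of Probability}, 4.
\item Kuang, X., and S. Wager (2024): ``Weak Signal Asymptotics for Sequentially Randomized Experiments,'' \emph{Management Science}, 70.
\item Le Cam, L. (1986): \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again,'' \emph{Econometrica}, 89, 475--506.
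\item Torgersen, E. (1991): \emph{Comparison of Statistical Experiments}. Cambridge University Press.
\item Tsirelson, B. S. (1975): ``An Example of a Stochastic Differential Equation Having No Strong Solution,'' \emph{Theory of Probability and Its Applications}, 20, 416--418.
\item van den Akker, R., B. J. M. Werker, and B. Zhou (2025): ``Valid Post-Contextual Bandit Inference,'' arXiv:2505.13897.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\appendix
\section{Proofs}

We use the following standard facts about standard Borel spaces (Kallenberg, 2021). Densities and disintegrations of kernels can be chosen jointly measurable. Every kernel can be realized as a measurable function of its argument and an independent uniform variable. One uniform variable yields countably many independent ones.

We also use the \emph{chain rule} for total variation. If two finite sequences are generated by transition kernels $K_j$ and $K'_j$, the distance between their laws is at most $\sum_j\E\,\TV(K_j,K'_j)$. The kernels are evaluated at the same past, and the expectation may be taken under either of the two laws. This follows by replacing the kernels one at a time.

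\subsection*{Proof of Proposition \ref{prop:transfer}}

Fix $I$ with $d$ elements and omit it from the notation. Constants $C$ depend only on $d$. For an experiment $E$, let $\bar E$ be the average of the $E_h$, and let $x=(dE_h/d\bar E)_h$. The vector $x$ lies in the simplex $\mathbb D=\{x\ge0:\sum_hx_h=d\}$ and has mean $\one=(1,\dots,1)$ under $\bar E$. Since $x_h-1=d^{-1}\sum_g(x_h-x_g)$ and $(x_h-x_g)^2\le2d(\sqrt{x_h}-\sqrt{x_g})^2$, we have
\begin{equation}\label{eq:second}
\int|x-\one|^2\,d\bar E\le4d^2\,\eta(E).
\end{equation}

Let $G_\sigma$ be the experiment $G_{\sigma,h}=N(\sigma\mathbf e_h,\mathrm{Id})$ on $\R^I$, where $\mathbf e_h$ is the $h$th unit vector.

\begin{lemma}\label{lem:cat}
If $\eta(E)\le\eta$ and $\eta(F)\le\eta$, then for all $m\ge1$ and $0<\sigma\le1$,
\[ \delta(G_\sigma\otimes E,\,G_\sigma\otimes F)\le\frac1m\,\delta(E^{\otimes m},F^{\otimes m})+Cm\eta^2\sigma^{-3}. \]
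\end{lemma}

\begin{proof}
Consider the Borel functions $f$ on $\R_+^I$ that are positively homogeneous of degree one and have finite norm $\|f\|=\sup_{|v|_1=1}|f(v)|$. If $E$ has density vector $p$ with respect to $\mu$, put
\[ V_Ef(v)=\int f(v\odot p)\,d\mu, \]
where $\odot$ is the coordinatewise product. By homogeneity, $V_E$ does not depend on $\mu$. It is a contraction, and Fubini's theorem gives $V_EV_F=V_{E\otimes F}=V_FV_E$. Write $\Gamma_s=V_{G_s}$. With $\xi$ standard normal in $\R^I$,
\[ \Gamma_sf(v)=\E f\big(v\odot e^{s\xi-s^2\one/2}\big),\qquad\text{so that}\quad\Gamma_\sigma=\Gamma_{\sigma/\sqrt2}^{\,2}. \]

We claim that, for $0<s\le1$,
\begin{equation}\label{eq:smooth}
\|(V_E-1)\Gamma_sf\|\le C\eta s^{-2}\|f\|\ \text{ for all $f$},\qquad \|(V_E-1)\Gamma_sf\|\le C\eta s^{-1}\ \text{ for $f\in\mathcal C$}.
\end{equation}
Fix $v$ with $|v|_1=1$ and let $\phi(x)=\Gamma_sf(v\odot x)$. Since $x$ has mean $\one$,
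\begin{equation}\label{eq:taylor}
(V_E-1)\Gamma_sf(v)=\int\big\{\phi(x)-\phi(\one)-\nabla\phi(\one)'(x-\one)\big\}\,d\bar E .
\end{equation}
Differentiating the Gaussian density shows that the first and second derivatives of $u\mapsto\phi(e^u)$ are
\[ s^{-1}\,\E\big[f(v\odot e^{u+s\xi-s^2\one/2})\,\xi\big],\qquad s^{-2}\,\E\big[f(v\odot e^{u+s\xi-s^2\one/2})\,(\xi\xi'-\mathrm{Id})\big]. \]
Hence the first two derivatives of $\phi$ are bounded by $Cs^{-2}\|f\|$ on the cube $[1/2,2]^I$. A function in $\mathcal C$ has norm at most one and is $1$-Lipschitz for $|\cdot|_1$. For such a function we may subtract $f(v\odot e^u)$ inside both expectations, which improves the bound to $Cs^{-1}$.

On the cube, Taylor's theorem bounds the integrand in \eqref{eq:taylor} by $Cs^{-2}\|f\|\,|x-\one|^2$, or by $Cs^{-1}|x-\one|^2$ when $f\in\mathcal C$. The same bounds hold on the rest of $\mathbb D$, because there $|x-\one|\ge1/2$ and $|\phi|\le d\|f\|$. Now \eqref{eq:second} gives \eqref{eq:smooth}.

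Let $f\in\mathcal C$, $g=\Gamma_\sigma f$, and $s=\sigma/\sqrt2$. The operators commute, so the two bounds in \eqref{eq:smooth} give
\[ \|(V_E-1)^2g\|=\big\|\{(V_E-1)\Gamma_s\}^2f\big\|\le C\eta^2\sigma^{-3}. \]
The identity $V^m-1-m(V-1)=\sum_{0\le i<j<m}V^i(V-1)^2$ then yields
\[ \|(V_E^m-1)g-m(V_E-1)g\|\le Cm^2\eta^2\sigma^{-3}. \]
The same holds for $F$. Subtracting and evaluating at $\one$,
\[ (V_F-V_E)g(\one)\le\frac1m(V_F^m-V_E^m)g(\one)+Cm\eta^2\sigma^{-3}. \]
By (F2),
\[ (V_F^m-V_E^m)g(\one)\le\delta(G_\sigma\otimes E^{\otimes m},G_\sigma\otimes F^{\otimes m})\le\delta(E^{\otimes m},F^{\otimes m}). \]
Take the supremum over $f\in\mathcal C$ and use (F2) once more.
\end{proof}

\begin{lemma}\label{lem:select}
Let $E_y$ and $F_y$ be experiments indexed by $I$ that depend measurably on a point $y$ of a standard Borel space. There are kernels $K_y$, jointly measurable in $y$ and the observation, with $\max_h\TV(K_yE_{y,h},F_{y,h})=\delta(E_y,F_y)$.
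\end{lemma}

\begin{proof}
Choose jointly measurable density vectors with respect to $\bar E_y$ and $\bar F_y$, and let $\mu_y$ and $\nu_y$ be their laws on $\mathbb D$. These vectors are sufficient. In particular, an observation from $F_y$ can be regenerated from its density vector by disintegrating $\bar F_y$. It is therefore enough to treat the experiments $(x_h\mu)_h$ and $(x_h\nu)_h$, measurably in the pair $(\mu,\nu)$ of laws on $\mathbb D$ with mean $\one$.

A kernel between these experiments is the disintegration of a law $\gamma$ on $\mathbb D^2$ with first marginal $\mu$. Its error is $\max_h\TV(\int x_h\,\gamma(dx,\cdot),\,x_h\nu)$. This is lower semicontinuous on the compact metrizable set of admissible triples $(\mu,\nu,\gamma)$. A lower semicontinuous function on a closed subset of a product of compact metrizable spaces has a Borel selection of minimizers over its sections (Bertsekas and Shreve, 1978, Proposition 7.33). Disintegrate the selected $\gamma$.
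\end{proof}

\emph{Part (a).} Put $\sigma=(nm\eta^2)^{1/4}$. Taking $C_d\ge1$, we may assume $\sigma\le1$. Let $\epsilon=\sup_a\delta(G_\sigma\otimes P_a,G_\sigma\otimes P'_a)$, and let $K_a$ be the kernels given by Lemma \ref{lem:select} for these pairs. The translator draws $W_0\sim N(0,\mathrm{Id})$. In round $i$ it draws $(W_i,z'_i)$ from $K_{a_i}((W_{i-1},z_i),\cdot)$, reports $z'_i$, and keeps $W_i$ private.

Fix $h$ and a policy. Let $\mu_i$ be the resulting law of $(U,a_1,z'_1,\dots,a_i,z'_i,W_i)$. Let $\nu_i$ be the law under which the history is generated in $P'$ and $W_i\sim G_{\sigma,h}$ is independent of it. Then $\TV(\mu_0,\nu_0)\le\sigma$. One round of the translated experiment is a Markov kernel that sends $\mu_{i-1}$ to $\mu_i$. By the choice of $K_a$, it sends $\nu_{i-1}$ to within $\epsilon$ of $\nu_i$. Kernels contract total variation, so $\TV(\mu_n,\nu_n)\le\sigma+n\epsilon$. Lemma \ref{lem:cat} gives the stated bound, since $nm\eta^2\sigma^{-3}=\sigma$.

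\emph{Part (b).} For necessity, apply the translators to the policy that always pulls arm $a$. For sufficiency, fix $\tau\in(0,1)$ and let $m=\lceil\tau n\rceil$. For $u,v\in[0,1]$ we have $|u^m-v^m|\le|u^n-v^n|^\tau$. Applying \eqref{eq:merge} along an arbitrary sequence of arms, we obtain $\sup_a\Delta(P_{n,a}^{\otimes m},P_{n,a}'^{\,\otimes m})\to0$. By part (a), the infimum of the errors in either direction has upper limit $O(\tau^{1/4})$. Let $\tau\downarrow0$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:batch}}

Put $\psi_n(\alpha,a)=-n\log\rho(P_{n,a};\alpha)$ and $\psi_n(\alpha,\lambda)=\int\psi_n(\alpha,a)\,\lambda(da)$. Define
\[ r(h,g)^2=2\sup_a\psi(\alpha_{hg},a),\qquad r_n(h,g)^2=2\sup_a\psi_n(\alpha_{hg},a). \]

\begin{lemma}\label{lem:psi}
For every $\alpha$, the function $\psi(\alpha,\cdot)$ is finite and continuous on $A$, and $\psi_n(\alpha,\cdot)$ converges to it uniformly. The function $r$ is a pseudometric in which $H_0$ is dense. If $\alpha^{(k)}$ is obtained from $\alpha$ by moving each support point by an $r$-distance tending to zero, then $\psi(\alpha^{(k)},\cdot)\to\psi(\alpha,\cdot)$ uniformly on $A$.
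\end{lemma}

\begin{proof}
By Assumption \ref{asm}(a) and (F1), $\rho(P_{n,a_n};\alpha)^n\to\rho(E_a;\alpha)$ whenever $a_n\to a$. On a compact metric space this implies uniform convergence to a continuous limit. For $\alpha=\alpha_{hg}$ the limit is positive by Assumption \ref{asm}(b). Hence $\sup_a\eta_I(P_{n,a})=O(1/n)$ for every finite $I$.

For general $\alpha$ with support $I$, the function $\alpha'x-x^\alpha$ is bounded on $\mathbb D$ and smooth near $\one$, where it vanishes together with its gradient. It is thus at most a constant times $|x-\one|^2$. By \eqref{eq:second}, $\sup_a\{1-\rho(P_{n,a};\alpha)\}=O(1/n)$. The limit $\rho(E_a;\alpha)$ is therefore bounded away from zero, and we may take logarithms.

It follows that $r(h,g)$ is the limit of the pseudometrics $\sup_a\sqrt n\,\|dP_{n,a,h}^{1/2}-dP_{n,a,g}^{1/2}\|_2$. Density of $H_0$ follows from Assumption \ref{asm}(c) and \eqref{eq:tvrho}.

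Finally, for probability densities $p_j,p'_j$ and positive $\alpha_j$ summing to one,
\begin{equation}\label{eq:holder}
\Big\|\prod_jp_j^{\alpha_j}-\prod_j(p'_j)^{\alpha_j}\Big\|_1\le\sum_j\|p_j-p'_j\|_1^{\alpha_j}.
\end{equation}
To see this, change one factor at a time, and use $|u^c-v^c|\le|u-v|^c$ for $0<c\le1$ together with H\"older's inequality. Since $\TV(E_{a,h},E_{a,g})\le r(h,g)$, this shows that $\rho(E_a;\alpha^{(k)})\to\rho(E_a;\alpha)$ uniformly in $a$. Take logarithms again.
\end{proof}

Fix positive numbers $w_h$, $h\in H_0$, with sum one. Let
\[ \mathbb K=\prod_{h\in H_0}[0,1/w_h],\qquad \X=\Big\{x\in\mathbb K:\sum_hw_hx_h=1\Big\}. \]
The space $\mathbb K$ is compact and metrizable. For any experiment, the vector of densities with respect to the mixture $\sum_hw_hE_h$ lies in $\X$ almost surely, and each coordinate has mean one under the mixture.

\begin{lemma}\label{lem:X}
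(a) A weak limit in $\mathbb K$ of laws on $\X$ whose coordinates have mean one is concentrated on $\X$. (b) A law on $\X$ is determined by the integrals of $x^\alpha$ for rational weights $\alpha$ on $H_0$.
\end{lemma}

\begin{proof}
(a) The set $\{\sum_hw_hx_h\le1\}$ is closed, and under the limit law $\sum_hw_hx_h$ has mean one.

(b) Let $\mu$ and $\mu'$ have the same integrals, and put $c_h=\int x_h\,d\mu=\int x_h\,d\mu'$. Coordinates with $c_h=0$ vanish under both laws and can be ignored. For a finite set $I$ of the remaining coordinates, the experiments $(x_h\mu/c_h)_{h\in I}$ and $(x_h\mu'/c_h)_{h\in I}$ have the same Hellinger transform. By (F1) they have the same standard measure. Hence $\mu$ and $\mu'$ give the same integral to each nonnegative Borel function of $(x_h)_{h\in I}$ that is homogeneous of degree one.

Let $\phi\ge0$ be a bounded continuous function of finitely many coordinates, and let $I$ contain those coordinates. Apply the preceding statement to $s_I\,\phi(x/s_I)$, where $s_I=\sum_{h\in I}w_hx_h$ and the function is zero when $s_I=0$. As $I$ increases, $s_I\to1$ almost surely. Thus $\int\phi\,d\mu=\int\phi\,d\mu'$.
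\end{proof}

\emph{Step 1: Existence of a limit bandit.} For each $n$, partition $A$ into at most $\sqrt n$ Borel cells, with maximal diameter tending to zero, and choose a point in each cell. Given $\lambda\in\M$, pull the point chosen in cell $C$ exactly $\lfloor n\lambda(C)\rfloor$ times. Denote the allocation of this design by $\lambda^{(n)}$ and its experiment by $D_{n,\lambda}$. Then $\lambda^{(n)}\to\lambda$, and Lemma \ref{lem:psi} gives
\begin{equation}\label{eq:design}
\rho(D_{n,\lambda};\alpha)=e^{-\psi_n(\alpha,\lambda^{(n)})}\to e^{-\psi(\alpha,\lambda)}.
\end{equation}
Consider the laws of the density vectors of $D_{n,\lambda}$ under the $w$-mixtures. By compactness and Lemma \ref{lem:X}, they converge to the unique law $\mu_\lambda$ on $\X$ with $\int x^\alpha\,d\mu_\lambda=e^{-\psi(\alpha,\lambda)}$ for all weights on $H_0$. The same argument shows that $\mu_\lambda$ is weakly continuous in $\lambda$.

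For $h\in H_0$, put $Q_{\lambda,h}=x_h\mu_\lambda$. Then \eqref{eq:limit} holds for weights on $H_0$, so by \eqref{eq:tvrho},
\begin{equation}\label{eq:Qlip}
\TV(Q_{\lambda,h},Q_{\lambda,g})\le|\lambda|^{1/2}\,r(h,g).
\end{equation}
For any other $h$, take $g_k\in H_0$ with $r(g_k,h)\to0$, and define $Q_{\lambda,h}$ as the total variation limit of $Q_{\lambda,g_k}$. This is measurable in $\lambda$. By \eqref{eq:holder} and Lemma \ref{lem:psi}, \eqref{eq:limit} holds for all weights.

From now on $Q$ is any limit bandit. It satisfies \eqref{eq:Qlip} for all $h,g\in H$.

\emph{Step 2: Reduction to $H_0$.} Let $\mathcal L_{n,h}$ be the laws of a sequence of batched procedures, and let $\mathcal R_h$ be the laws given by a recursion as in statement 2. We claim that if $\mathcal L_{n,g}$ converges weakly to $\mathcal R_g$ for all $g\in H_0$, then the same is true for all $h\in H$.

It is enough to consider the first $b$ batches, for finite $b$. Put
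\[ \omega_h(u)=\sum_{c\le b}\E_{\mathcal R_h}\min\{1,u|\Lambda_c|^{1/2}\}. \]
Let $g\in H_0$ and $u=r(h,g)$. The chain rule and \eqref{eq:Qlip} give $\TV(\mathcal R_h,\mathcal R_g)\le\omega_h(u)$. A finite-sample batch satisfies \eqref{eq:Qlip} with $r_n$ in place of $r$. Applying the chain rule with expectations under $g$, we obtain
\[ \limsup_n\TV(\mathcal L_{n,h},\mathcal L_{n,g})\le\omega_g(u)\le\omega_h(u)+b\,\TV(\mathcal R_h,\mathcal R_g)\le(1+b)\,\omega_h(u). \]
We can make $u$ arbitrarily small, and $\omega_h(u)\to0$ as $u\downarrow0$. This proves the claim, which also holds along subsequences.

\emph{Step 3: Limits of the likelihood ratios.} Assume statement 1, possibly along a subsequence. Let $\bar\E_n$ denote expectation under the $w$-mixture of the laws of the whole experiment. Let $L_{b,n}\in\X$ be the density vector of $U$ and the first $b$ batches with respect to this mixture, so that $L_{0,n}=\one$. Given the past, batch $b$ is a product experiment with transform $e^{-\psi_n(\alpha,\Lambda_{b,n})}$. Hence, for weights on $H_0$ and bounded functions $\phi$ of $U$ and the first $b-1$ batches,
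\begin{equation}\label{eq:batchid}
\bar\E_n\big[\phi\,L_{b,n}^\alpha\big]=\bar\E_n\big[\phi\,L_{b-1,n}^\alpha\,e^{-\psi_n(\alpha,\Lambda_{b,n})}\big].
\end{equation}

Under the mixture, $(\Lambda_{b,n},S_{b,n})_b$ converges weakly to $\sum_hw_h\mathcal L_h$. Since $\mathbb K$ is compact, $(\Lambda_{b,n},L_{b,n},S_{b,n})_b$ converges along a further subsequence to some $(\Lambda_b,L_b,S_b)_b$. Write $\bar\E$ for expectation under its law, and set $L_0=\one$. Lemma \ref{lem:X}(a) gives $L_b\in\X$ almost surely. The coordinates of $L_{b,n}$ are bounded. So for $h\in H_0$ and bounded continuous functions $\phi$ of the first $b$ allocations and actions,
\begin{equation}\label{eq:change}
\int\phi\,d\mathcal L_h=\lim_n\bar\E_n\big[\phi\,(L_{b,n})_h\big]=\bar\E\big[\phi\,(L_b)_h\big].
\end{equation}

Let $\mathcal G_b$ be generated by $(\Lambda_c,L_c,S_c)_{c<b}$ and $\Lambda_b$. In \eqref{eq:batchid}, take $\phi$ to be a bounded continuous function of the finite-sample versions of these variables. The functions $e^{-\psi_n(\alpha,\cdot)}$ are bounded by one and converge uniformly on sets of bounded mass. Passing to the limit gives
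\begin{equation}\label{eq:condmom}
\bar\E\big[L_b^\alpha\mid\mathcal G_b\big]=L_{b-1}^\alpha\,e^{-\psi(\alpha,\Lambda_b)}.
\end{equation}

\emph{Step 4: Construction of the representation.} Let $q(z\mid\lambda)$ be a jointly measurable density vector of $(Q_{\lambda,h})_{h\in H_0}$ with respect to its $w$-mixture. For $x\in\X$, define the Bayes update
\[ \mathsf b(x,\lambda,z)=\frac{x\odot q(z\mid\lambda)}{\sum_gw_gx_gq_g(z\mid\lambda)}, \]
with value $x$ if the denominator is zero or infinite. If $Z\sim\sum_gw_gx_gQ_{\lambda,g}$, the denominator is the density of $Z$, and so
\[ \E\big[\mathsf b(x,\lambda,Z)^\alpha\big]=x^\alpha\rho(Q_\lambda;\alpha)=x^\alpha e^{-\psi(\alpha,\lambda)} . \]
There are countably many rational weights on $H_0$. By \eqref{eq:condmom} and Lemma \ref{lem:X}(b), the conditional law of $L_b$ given $\mathcal G_b$ is therefore almost surely the law of $\mathsf b(x,\lambda,Z)$ at $(x,\lambda)=(L_{b-1},\Lambda_b)$.

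Split $U$ into independent uniforms $U_b,U'_b$, $b\ge1$, and set $\hat L_0=\one$. At stage $b$ in the limit bandit, proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Use $U_b$ to draw $\hat\Lambda_b$ from the conditional law of $\Lambda_b$ given $(\Lambda_c,L_c,S_c)_{c<b}$, evaluated at the hatted variables.
\item Observe $Z_b\sim Q_{\hat\Lambda_b,h}$ and set $\hat L_b=\mathsf b(\hat L_{b-1},\hat\Lambda_b,Z_b)$.
\item Use $U'_b$ to draw $\hat S_b$ from the conditional law of $S_b$ given $\mathcal G_b$ and $L_b$, evaluated at the hatted variables.
\end{enumerate}
This defines functions $T_{\Lambda_b}$ and $T_{S_b}$ that do not depend on $h$.

Consider the $w$-mixture of the laws of this recursion. By Bayes' rule, $\hat L_b$ is the density vector of $(U,Z_1,\dots,Z_b)$, and the conditional law of $Z_b$ given $(U,Z_1,\dots,Z_{b-1})$ is $\sum_gw_g(\hat L_{b-1})_gQ_{\hat\Lambda_b,g}$. Each uniform is independent of everything generated before it is used. By induction, $(\hat\Lambda_b,\hat L_b,\hat S_b)_b$ has under the mixture the same law as $(\Lambda_b,L_b,S_b)_b$. Equation \eqref{eq:change} now shows that $(\hat\Lambda_b,\hat S_b)_b\sim\mathcal L_h$ under each $h\in H_0$. Step 2 extends this to $H$, which proves statement 2.

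\emph{Step 5: The converse.} Assume statement 2, and fix a finite $I\subset H_0$. By \eqref{eq:design} and (F1), $\epsilon_n(\lambda)=\delta_I(D_{n,\lambda},Q_\lambda)$ tends to zero for every $\lambda$. Let $K_{n,\lambda}$ be the kernels of Lemma \ref{lem:select} for this pair.

In batch $b$, compute $\hat\Lambda_b=T_{\Lambda_b}(\hat Z_1,\dots,\hat Z_{b-1},U)$ and run the design of Step 1 for $\hat\Lambda_b$. Apply $K_{n,\hat\Lambda_b}$ to the outcomes, with fresh randomization, to obtain $\hat Z_b$. Take the action $T_{S_b}(\hat Z_1,\dots,\hat Z_b,U)$.

For $h\in I$, the chain rule bounds the distance between the laws of $(U,\hat Z_1,\dots,\hat Z_b)$ and $(U,Z_1,\dots,Z_b)$ by $\sum_{c\le b}\E_{\mathcal L_h}\epsilon_n(\Lambda_c)$. This tends to zero by bounded convergence. The realized allocation is $\hat\Lambda_b^{(n)}$, and $\lambda^{(n)}\to\lambda$ for every $\lambda$. So these procedures converge weakly to $\mathcal L_h$ for $h\in I$.

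Weak convergence on $(\M\times\mathcal S)^B$ is metrizable. We can therefore let $I$ increase to $H_0$ slowly enough with $n$ that convergence holds on all of $H_0$. Step 2 gives statement 1. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:seq}}

The bandits $Q_{\delta_a/n}$ satisfy Assumption \ref{asm} with the same $\psi$. Statement 2 depends only on $\psi$. It is therefore enough to prove that statements 1 and 2 are equivalent.

For any limit procedure, (L3) gives $\rho(R_{[1]};\alpha_{hg})\ge e^{-r(h,g)^2/2}$. For any sequential procedure, integrating out the outcomes from last to first gives the same bound with $r_n$. Writing $\mathcal L_{n,h}$ for the law of $(\Lambda_n,S_n)$, we obtain from \eqref{eq:tvrho}
\begin{equation}\label{eq:lip}
\TV(R_h,R_g)\le r(h,g),\qquad \limsup_n\TV(\mathcal L_{n,h},\mathcal L_{n,g})\le r(h,g).
\end{equation}

\emph{Step 1: Statement 1 implies statement 2.} Let $L_n(t)\in\X$ be the density vector of $U$ and the first $\lceil nt\rceil$ outcomes with respect to the $w$-mixture. Fix a weight $\alpha$ on $H_0$. By \eqref{eq:batchid} with batches of size one, the process
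\[ L_n(t)^\alpha\,e^{\psi_n(\alpha,\Lambda_n(t))},\qquad t\in\T, \]
is a martingale under the mixture for all large $n$. By Lemma \ref{lem:psi}, it is bounded uniformly over these $n$.

Along a subsequence, $(\Lambda_n,S_n,L_n)$ converges weakly under the mixture to a process $Y=(\Lambda,S,L)$, with law $\bar R$. We have $L(0)=\one$, and (L2) holds. Test the martingale identity against bounded continuous functions of finitely many earlier coordinates and pass to the limit. This shows that $L(t)^\alpha e^{\psi(\alpha,\Lambda(t))}$ is an $\bar R$-martingale in the filtration of $Y$.

In particular, each $L_h$ is a martingale with mean one, because $\psi$ vanishes when $\alpha$ is a point mass. For $h\in H_0$, put $dR_h=L_h(1)\,d\bar R$. Then $L_h$ is the density process of $R_h$, and (L1)--(L3) hold on $H_0$. As in \eqref{eq:change}, the law of $(\Lambda,S)$ under $R_h$ is $\mathcal L_h$.

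The first bound in \eqref{eq:lip} holds on $H_0$, so $h\mapsto R_h$ extends to $H$ by continuity in total variation. Conditions (L1) and (L2) pass to the limit. So does (L3), by \eqref{eq:holder} and Lemma \ref{lem:psi}. The second bound in \eqref{eq:lip}, with lower semicontinuity of total variation, gives $\TV(\mathcal L_h,\mathcal L_g)\le r(h,g)$. Hence $(\Lambda,S)$ has law $\mathcal L_h$ under $R_h$ for every $h\in H$.

\emph{Step 2: The increments of a limit procedure.} Now assume statement 2. By \eqref{eq:lip} and the diagonal argument at the end of the preceding proof, it is enough to construct procedures that converge for all $h$ in a given finite set $I$.

Fix $n$, and let $y_i=(Y(s))_{s\le i/n}$ for $0\le i\le n$. We regard the index $i$ as part of $y_i$. Let $\bar R$ now be the average of the $R_h$, $h\in I$. Let $L_h(y_i)$ be the density of $y_i$ under $R_h$ with respect to its law under $\bar R$. Let $\bar K(y,\cdot)$ be the conditional law of $y_{i+1}$ given $y_i=y$ under $\bar R$. Define
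\[ I(y)=\{h\in I:L_h(y)>0\},\qquad F_{y,h}(dy')=\frac{L_h(y')}{L_h(y)}\,\bar K(y,dy')\quad\text{for }h\in I(y). \]
Let $\chi(y')=\Lambda((i+1)/n)-\Lambda(i/n)$ be the last increment of the allocation in $y'$.

By (L2) and (L3), there is a Borel set of histories $y$, of full $\bar R$-measure, on which the following hold. The set $I(y)$ is nonempty, $\chi$ is $\bar K(y,\cdot)$-almost surely a nonnegative measure of mass $1/n$, and
\begin{equation}\label{eq:onestep}
\int e^{\psi(\alpha,\chi)}\,dF_y^\alpha=1\quad\text{for all rational weights $\alpha$ on $I(y)$}.
\end{equation}
Call these histories regular. Taking point masses in \eqref{eq:onestep} shows that $F_y$ is an experiment indexed by $I(y)$. Under $R_h$, almost surely $y_i$ is regular, $h\in I(y_i)$, and $F_{y_i,h}$ is the conditional law of $y_{i+1}$.

All estimates below are uniform over regular $y$. Since $0\le\psi(\alpha,\chi)=O(1/n)$, equation \eqref{eq:onestep} gives $\eta_{I(y)}(F_y)=O(1/n)$. By \eqref{eq:tvrho}, the measures $F_{y,h}$ are within $O(n^{-1/2})$ of each other in total variation. A geometric mean of densities lies between their minimum and maximum, so $F_y^\alpha$ is also within $O(n^{-1/2})$ of each of them.

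Let $h(y)$ be the first element of $I(y)$ in a fixed ordering of $I$. Define a probability measure on $A$ by
\[ \pi_y=n\int\chi\,dF_{y,h(y)} . \]
For rational weights on $I(y)$, we obtain from \eqref{eq:onestep}
\begin{equation}\label{eq:rhoF}
1-\rho(F_y;\alpha)=\int\big(e^{\psi(\alpha,\chi)}-1\big)\,dF_y^\alpha=\frac{\psi(\alpha,\pi_y)}n+O(n^{-3/2}).
\end{equation}

\emph{Step 3: Simulation.} Let $E_y$ be the experiment, indexed by $I(y)$, of drawing $a\sim\pi_y$ and $z\sim P_{n,a,h}$ and observing $(a,z)$. By Lemma \ref{lem:psi},
\begin{equation}\label{eq:rhoE}
1-\rho(E_y;\alpha)=\int\{1-\rho(P_{n,a};\alpha)\}\,\pi_y(da)=\frac{\psi(\alpha,\pi_y)}n+o(1/n).
\end{equation}
In particular, $\eta_{I(y)}(E_y)=O(1/n)$.

Let $m=\lceil\tau n\rceil$ with $\tau\in(0,1)$. By \eqref{eq:rhoF} and \eqref{eq:rhoE}, $\rho(E_y;\alpha)^m-\rho(F_y;\alpha)^m\to0$. There are finitely many possible sets $I(y)$. Applying \eqref{eq:merge} along arbitrary sequences of regular histories with a common $I(y)$, we find that $\sup_y\delta_{I(y)}(E_y^{\otimes m},F_y^{\otimes m})\to0$.

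Let $G_\sigma$ be the Gaussian experiment for $I$. When it is restricted to $I(y)$, the coordinates outside $I(y)$ are independent noise, so Lemma \ref{lem:cat} applies on $I(y)$. Put
\[ \epsilon_n(\sigma)=\sup_y\delta_{I(y)}(G_\sigma\otimes E_y,\,G_\sigma\otimes F_y). \]
The lemma shows that $\limsup_nn\epsilon_n(\sigma)$ is at most a constant times $\tau\sigma^{-3}$. As $\tau$ is arbitrary, $n\epsilon_n(\sigma)\to0$ for each $\sigma\in(0,1]$. Choose $\sigma_n\to0$ so slowly that $n\epsilon_n(\sigma_n)\to0$. Let $K_y$ be the kernels of Lemma \ref{lem:select} for $\sigma=\sigma_n$, chosen separately for each value of $I(y)$.

The finite-sample procedure starts by drawing $\hat y_0$ from the common law in (L1) and, independently, $W_0\sim N(0,\mathrm{Id})$. At step $i+1$ it draws $a_{i+1}\sim\pi_{\hat y_i}$ and observes the outcome $z_{i+1}$ of that arm. It then draws $(W_{i+1},\hat y_{i+1})$ from $K_{\hat y_i}((W_i,a_{i+1},z_{i+1}),\cdot)$. At irregular histories, let $\pi_y$ and $K_y$ be fixed point masses. The action $S_n(t)$ is the coordinate $S(t)$ of $\hat y_{\lceil nt\rceil}$. Let $\hat\Lambda(t)$ be its coordinate $\Lambda(t)$.

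Fix $h\in I$. Compare the law of $(\hat y_0,\dots,\hat y_i,W_i)$ with the law under which $(y_0,\dots,y_i)$ follows $R_h$ and $W_i\sim G_{\sigma_n,h}$ is independent. Under the latter law, $y_i$ is regular and $h\in I(y_i)$ almost surely. The induction in the proof of Proposition \ref{prop:transfer}(a) therefore applies, and gives
\begin{equation}\label{eq:simul}
\TV\big(\mathrm{law}(\hat y_0,\dots,\hat y_n),\ \mathrm{law}(y_0,\dots,y_n)\big)\le\sigma_n+n\epsilon_n(\sigma_n)\to0 .
\end{equation}
Thus $(\hat\Lambda,S_n)$ converges to $\mathcal L_h$ in total variation.

\emph{Step 4: The realized allocation.} It remains to replace $\hat\Lambda$ by $\Lambda_n$. Fix $t\in\T$ and a continuous function $\phi$ on $A$, and write $\lambda(\phi)=\int\phi\,d\lambda$. The difference
\[ \Lambda_n(t)(\phi)-\frac1n\sum_{i<\lceil nt\rceil}\pi_{\hat y_i}(\phi) \]
is a sum of at most $n$ martingale differences of size $O(1/n)$. It tends to zero in probability.

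Under $R_h$, Step 2 gives $\E[\chi(y_{i+1})(\phi)\mid y_i]=\pi_{y_i}(\phi)/n+O(n^{-3/2})$. The same martingale bound and (L2) show that
\[ \Lambda(t)(\phi)-\frac1n\sum_{i<\lceil nt\rceil}\pi_{y_i}(\phi) \]
tends to zero in probability. This is a function of $(y_0,\dots,y_n)$, so by \eqref{eq:simul} its hatted version also tends to zero. Hence $\Lambda_n(t)(\phi)-\hat\Lambda(t)(\phi)\to0$ in probability.

A countable uniformly dense set of functions $\phi$ generates the topology of $\M$. It follows that $(\Lambda_n,S_n)\stackrel{h}{\leadsto}\mathcal L_h$ for $h\in I$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:noU}}

Let $t_j=2^{-j}$ for $j\ge0$, and let $\xi_j$ be the sign of $Z(t_j)-Z(t_{j+1})$. Let $\zeta_0$ be a symmetric random sign independent of $Z$, and define $\zeta_{j+1}=\xi_j\zeta_j$. Put $S(t)=(Z(t),\zeta_j)$ if $t=t_j$, and $S(t)=(Z(t),0)$ at all other $t\in\T$. Let $\Lambda(t)$ put mass $t$ on the single arm, and set $Y=(\Lambda,S)$.

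For $t>0$, the history up to $t$ is generated by $(Z(s))_{s\le t}$ and the single sign $\zeta_j$ attached to the largest $t_j\le t$. Under every $h$, this sign is symmetric and independent of $Z$. The density process with respect to $h=0$ is therefore $L_h(t)=\exp\{hZ(t)-h^2t/2\}$. With $\bar h=\sum_h\alpha_hh$, we have $\psi(\alpha,\Lambda(t))=t(\sum_h\alpha_hh^2-\bar h^2)/2$. Hence $L(t)^\alpha e^{\psi(\alpha,\Lambda(t))}=L_{\bar h}(t)$, which is a martingale. So $Y$ is a limit procedure. By Theorem \ref{thm:seq}, the laws $\mathcal L_h$ of $S$ are limits of sequential procedures.

Suppose that functions $T_t=(T'_t,T''_t)$ as in the statement exist. Then $T'_t\sim N(ht,t)$ under every $h$. Differentiating $\E_0[T'_t\,e^{hZ(t)-h^2t/2}]=ht$ at zero gives $\E_0[T'_tZ(t)]=t$. Thus $\E_0(T'_t-Z(t))^2=0$.

Work under $h=0$, and now write $\zeta_j=T''_{t_j}$. These are signs. Since $T'_t=Z(t)$, they satisfy $\zeta_j=\xi_j\zeta_{j+1}$ almost surely, with $\xi_j$ computed from the process $Z$ that enters the $T_t$. Let $\mathcal H_j$ be generated by $U$ and the increments of $Z$ on $[t_j,1]$. We have
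\[ \zeta_0=(\xi_0\cdots\xi_{j-1})\,\xi_j\,\zeta_{j+1}. \]
The first and last factors are measurable with respect to the $\sigma$-field generated by $\mathcal H_j$ and $(Z(s))_{s\le t_{j+1}}$. The sign $\xi_j$ is symmetric and independent of that $\sigma$-field. Hence $\E_0[\zeta_0\mid\mathcal H_j]=0$ for every $j$. But the $\mathcal H_j$ increase to the $\sigma$-field of $(U,Z)$, and $\zeta_0$ is a function of $(U,Z)$. Martingale convergence gives $\zeta_0=0$, a contradiction. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:risk}}

By Theorem \ref{thm:seq}, the risk function of any limit procedure is a pointwise limit of finite-sample risk functions. It is therefore measurable. By dominated convergence, the upper limit of the optimal finite-sample Bayes risks is at most the Bayes risk of any limit procedure.

Conversely, take procedures within $1/n$ of the infimum, along a subsequence that attains the lower limit. By compactness of the path space and a diagonal argument, their laws converge along a further subsequence for every $h\in H_0$. By \eqref{eq:lip}, the laws are then Cauchy in the Prohorov metric for every $h\in H$, so they converge. Theorem \ref{thm:seq} gives a limit procedure with these limit laws. By dominated convergence, its Bayes risk equals the lower limit. The lower and upper limits therefore agree, and this limit procedure attains the minimum. \hfill$\Box$

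\end{document}
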